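# A Scaling Proof of the Boundedness Criterion for the Two-Channel Riccati Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the averaged covariance iteration of an extended Kalman filter whose measurements arrive over two lossy channels (2C). The main theorem of Maer et al. states that this iteration is bounded if one positive definite matrix $P$ satisfies a Riccati-type inequality at every step. We prove it with one completion of squares and a one-line induction: any multiple $cP$, $c\ge1$, that dominates the initial matrix dominates all iterates. No contraction rate or geometric series is needed. The measurement noise covariance is assumed positive definite, as in the original theorem, but the process noise covariance may be singular and the inequality may be non-strict.

## I. Introduction

An estimator connected to its sensors by a network has to work with whichever measurements reach it. Its uncertainty may grow while packets are lost, so a basic question is which arrival rates keep this growth under control. A standard approach averages the covariance update over the possible arrivals and studies the resulting modified Riccati iteration.

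For a linear system and a single Bernoulli channel, Sinopoli et al. [1] gave a matrix inequality under which this iteration is bounded. Liu and Goldsmith [2] treated two channels. Maer et al. [3] considered the 2C extended Kalman filter (EKF), where the state matrix is a time-varying Jacobian. Their main result [3, Theorem 1] gives boundedness when a single matrix $P>0$ satisfies the inequality at all times. Following [1], they bound the iteration by an affine recursion, extract a contraction rate for its linear part, and sum the noise contributions as a geometric series. Exponential decay is also the tool used in sensor scheduling to transfer boundedness from one initial covariance to another [4, Lemma 2].

Our contribution is a proof of [3, Theorem 1] that uses no decay. For $c\ge1$, replacing $P$ by $cP$ preserves the assumed inequality, because the noise terms do not grow with $c$. Choosing $c$ large enough to cover the initial condition then gives a bound for all time.

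Both ingredients are classical. The completion of squares expresses the optimality of the Kalman gain, and is also used in [1], [3]. Scaling up a solution of an inequality is a standard device for monotone concave operators [5], and appears in Yates's analysis of power control [6]. The closest filtering work we know is that of Kar et al. [7, Lemma 20]. They show that the random Riccati recursion is order-preserving and, for positive definite process noise, strongly sublinear, in order to study its limit distribution. We claim only the observation that scaling replaces the whole contraction argument behind [3, Theorem 1]. None of the cited results is used in our proofs.

Section II contains the setting, the proof and a refinement of the bound. Section III gives scalar examples, and Section IV closes the paper.

## II. Analysis of the Stochastic-2C Covariance Iteration

The system in [3] is

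$$
x_{k+1}=f(x_k)+Bu_k+w_k,\qquad y_k=Cx_k+v_k,
$$

where the white noises $w$ and $v$ have covariances $Q$ and $R$. The output is split between the channels according to

$$
C=\begin{pmatrix}C_1\\ C_2\end{pmatrix},\qquad
R=\begin{pmatrix}R_{11}&R_{12}\\ R_{21}&R_{22}\end{pmatrix}.
$$

Inequalities between symmetric matrices are in the semidefinite order, and $\|\cdot\|$ is the spectral norm. Throughout, $R>0$ and $Q\ge0$; reference [3] assumes $Q>0$.

The channels deliver their measurements independently, with probabilities $\lambda_1,\lambda_2\in[0,1]$. We label the four outcomes by $s$, treating a total loss as a measurement that carries no information:

| $s$ | Received | $p_s$ | $C_s$ | $R_s$ |
|---|---|---|---|---|
| 0 | nothing | $(1-\lambda_1)(1-\lambda_2)$ | zero row | $1$ |
| 1 | channel 1 only | $\lambda_1(1-\lambda_2)$ | $C_1$ | $R_{11}$ |
| 2 | channel 2 only | $(1-\lambda_1)\lambda_2$ | $C_2$ | $R_{22}$ |
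| 3 | both | $\lambda_1\lambda_2$ | $C$ | $R$ |

The probabilities $p_s$ sum to one, and each $R_s$ is positive definite.

Let $A_k$ be the Jacobian of $f$ at the current estimate. If outcome $s$ occurs at step $k$, the EKF updates its predicted covariance by $P_{k+1}=Q+\rho_{k,s}(P_k)$, where

$$
\rho_{k,s}(X):=A_kXA_k^T-A_kXC_s^T(C_sXC_s^T+R_s)^{-1}C_sXA_k^T .
$$

Given gains $K_{k,1},K_{k,2},K_{k,3}$, put $K_{k,0}=0$ and $F_{k,s}=A_k+K_{k,s}C_s$. For $X\ge0$, define

$$
g_k(X):=Q+\sum_{s=0}^3p_s\,\rho_{k,s}(X), \tag{1}
$$

$$
\phi_k(X):=Q+\sum_{s=0}^3p_s\left(F_{k,s}XF_{k,s}^T+K_{k,s}R_sK_{k,s}^T\right). \tag{2}
$$

These are the functions $g_{\lambda_1\lambda_2}(k,X)$ and $\phi(k,K_k,K_{k,1},K_{k,2},X)$ of [3, (6)–(7)], with $K_k=K_{k,3}$. The goal is to bound the averaged iteration

$$
X_{k+1}=g_k(X_k),\qquad X_0=P_0\ge0. \tag{3}
$$

*Remark 1:* In [3], the symbol $P_k$ denotes both the random covariance and the sequence (3). Theorem 1 there, and the lemma from which it follows, concern (3). The conclusion is phrased as boundedness of a limit. Since this limit need not exist (see Section III-A), we state it as boundedness of the whole sequence, as in [3, Lemma 2]. This also bounds the limit whenever there is one.

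We first record the comparison between (1) and (2).

**Lemma 1.** *For any gains and any $X\ge0$, we have $0\le g_k(X)\le\phi_k(X)$.*

*Proof:* Fix $k$ and $s$, and let $S=C_sXC_s^T+R_s>0$ and $G=A_kXC_s^TS^{-1}$. For every $K$,

$$
(A_k+KC_s)X(A_k+KC_s)^T+KR_sK^T=\rho_{k,s}(X)+(K+G)S(K+G)^T, \tag{4}
$$

since both sides expand to $A_kXA_k^T+KC_sXA_k^T+A_kXC_s^TK^T+KSK^T$. Taking $K=-G$ gives $\rho_{k,s}(X)\ge0$. Taking $K=K_{k,s}$ shows that $\rho_{k,s}(X)$ is at most the term in parentheses in (2). Multiply by $p_s$, sum over $s$, and add $Q$. ∎

The main result now follows directly.

**Theorem 1.** *Let $Q\ge0$, $R>0$, $\lambda_1,\lambda_2\in[0,1]$, and let $(A_k)$ be any sequence of state matrices. Suppose that some gains and some matrix $P>0$ satisfy*

$$
\phi_k(P)\le P\qquad\text{for all }k\ge0. \tag{5}
$$

*Then (3) is bounded for every $X_0\ge0$. More precisely, for any $c\ge1$ with $X_0\le cP$, for instance $c=\max\{1,\|X_0\|\,\|P^{-1}\|\}$,*

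$$
0\le X_k\le cP\qquad\text{for all }k\ge0.
$$

*Proof:* The claim holds for $k=0$. If it holds for $k$, then

$$
0\le X_{k+1}\le\phi_k(X_k)\le c\,\phi_k(P)\le cP. \tag{6}
$$

The first two inequalities are Lemma 1. The third holds term by term in (2), because $X_k\le cP$, $Q\le cQ$ and $R_s\le cR_s$. The last is (5). ∎

Theorem 1 of [3] is the case in which $Q>0$ and (5) is strict. As $(A_k)$ is arbitrary, the result applies to every realization of the EKF Jacobians for which (5) holds.

*Remark 2:* The proof in [3] also relies on the inequality $g_k\le\phi_k$. It then writes $\phi_k(X)=\mathcal L(k,X)+U_k$, with $\mathcal L$ linear in $X$, and needs three further steps:

1. a rate $r<1$ with $\mathcal L(k,P)\le rP$ for all $k$;
2. a uniform bound on $U_k$;
3. an expansion of the affine recursion, estimated by a geometric series.

The chain (6) uses none of them. It applies even when no such rate exists. For example, if $Q=0$, $A_k=I$ and $\lambda_1=\lambda_2=0$, then (5) holds and $\mathcal L(k,\cdot)$ is the identity.

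The rest of the paper is not needed for Theorem 1. Leaving $Q$ unscaled in (6) gives an asymptotic bound that does not depend on the initial condition.

**Proposition 1.** *Under the assumptions of Theorem 1, suppose also that $Q>0$, and choose $\theta\in(0,1)$ with $Q\ge\theta P$. Then*

$$
X_k\le\left[1+(c-1)(1-\theta)^k\right]P\qquad\text{for all }k\ge0.
$$

*In particular, every limit point of $(X_k)$ is at most $P$.*

*Proof:* If $X_k\le tP$ with $t\ge1$, comparing terms in (2) gives $\phi_k(X_k)-Q\le t(\phi_k(P)-Q)$. By Lemma 1 and (5),

$$
X_{k+1}\le tP-(t-1)Q\le\left[1+(t-1)(1-\theta)\right]P.
$$

The claim follows by induction, starting from $t=c$. ∎

*Remark 3:* Suppose that $Q>0$ and that $V>0$ satisfies $g_k(V)\le V$ for all $k$. The gains $K=-G$ in (4), computed at $X=V$, give $\phi_k(V)=g_k(V)$. Proposition 1 then bounds every limit point of (3) by $V$. This is the bound of [3, Theorem 2], obtained without appeal to controllability or detectability.

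*Remark 4:* Suppose that (5) holds, that $P_0$ and $(A_k)$ are deterministic, and that arrivals are independent over time. Since $\phi_k$ is affine, the random covariance satisfies

$$
\mathbb E P_{k+1}=\mathbb E\,g_k(P_k)\le\phi_k(\mathbb E P_k).
$$

The induction (6) therefore also gives $\mathbb EP_k\le cP$. We make no claim about $\mathbb EP_k$ when the Jacobians depend on the arrivals. That question differs from the boundedness of (3), and the proof in [3] does not address it.

## III. Scalar Examples

Both examples use a scalar state, $Q=1$, $C_1=C_2=1$, $R=I_2$, $\lambda_1=\lambda_2=1/2$, and zero gains. Thus $\phi_k(X)=1+A_k^2X$.

### A. A Bounded Iteration Without a Limit

Let $A_k=0$ for even $k$ and $A_k=1/2$ for odd $k$. Then $\phi_k(2)\le3/2<2$, so the hypothesis of [3, Theorem 1] holds with $P=2$. For every $X_0\ge0$ and $j\ge0$,

$$
X_{2j+1}=1,\qquad
X_{2j+2}=1+\frac1{16}\left(1+\frac12+\frac12+\frac13\right)=\frac{55}{48}.
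$$

Hence boundedness cannot be strengthened to convergence, which explains the formulation in Remark 1.

### B. Strict Inequalities Without a Uniform Rate

Lemma 1 of [3] infers a uniform contraction rate from $\mathcal L(k,\bar Y)<\bar Y$ for all $k$. It concludes that $Y_{k+1}=\mathcal L(k,Y_k)+U_k$ is bounded whenever $U_k\ge0$ is bounded.

This inference needs an additional assumption. For $A_k^2=(k+1)/(k+2)$, we have $\mathcal L(k,1)=A_k^2<1$ for all $k$. Yet $Y_{k+1}=A_k^2Y_k+1$ has the unbounded solution $Y_k=(k+2)/2$.

The main theorem of [3] is unaffected: its hypothesis gives $\mathcal L(k,P)\le P-Q$ with $Q>0$, which supplies the missing uniformity. Our proof of Theorem 1 does not need this repair, since it uses no rate.

## IV. Conclusions

We proved the boundedness criterion of [3] for the averaged 2C iteration by showing that, under (5), each set $\{X:0\le X\le cP\}$ with $c\ge1$ is invariant. The bound is explicit, and it holds for $R>0$, $Q\ge0$ and a non-strict inequality. The proof never uses the number of outcomes or the product form of their probabilities, so it carries over unchanged to the averaged iteration for any finite number of channels.
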